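# Multistage 2-SAT with $m$ Clauses per Stage Has Approximation Threshold $\Theta(m)$ under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage 2-SAT asks for satisfying assignments to a sequence of 2-CNF formulas such that few variables change from one stage to the next. If every stage is satisfiable and has at most $m$ clauses, then $m$ changes per step always suffice. We ask how much better an efficient algorithm can do when *one* change per step is known to suffice. Assuming the Small-Set Expansion Hypothesis, we prove that it can gain only a constant factor: there is a constant $c>0$ such that, for every fixed $m\ge 1/c$, it is NP-hard to distinguish instances solvable with one change per step from instances that need more than $cm$. This holds already for unit clauses and implications, where the *total* number of changes can be minimized in polynomial time. Without the hypothesis, we prove that every constant gap is NP-hard for some fixed $m$.

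## 1 Introduction

Fluschnik [9] carried 2-Satisfiability into the multistage model and defined the following problem.

> **Multistage 2-SAT (M2SAT)**
> **Input:** A set $X$ of variables, a sequence $\Phi=(\phi_1,\dots,\phi_\tau)$ of 2-CNF formulas over $X$, and $d\in\mathbb N_0$.
> **Question:** Are there assignments $f_1,\dots,f_\tau\colon X\to\{0,1\}$ such that each $f_t$ satisfies $\phi_t$, and each $f_{t+1}$ differs from $f_t$ in at most $d$ variables?

Let $m$ bound the number of clauses in a stage, and let $\operatorname{opt}(\Phi)$ be the least $d$ for which the answer is yes. Two results in [9] relate $m$ to $d$. The problem is NP-hard for $m=6$ and $d=1$, while for $d>2m$ every instance with satisfiable stages is a yes-instance. We study the range in between.

*Given an instance with $m$ clauses per stage and $\operatorname{opt}(\Phi)\le1$, how few changes per step can be achieved in polynomial time?*

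**Motivation.** An efficient algorithm with a few more changes than necessary would make the NP-hardness largely harmless, and there are reasons to expect one. The reduction in [9] freezes variables by exhausting the budget on auxiliary variables, so it breaks down once a second change is allowed. Moreover, 2-SAT is robust: if all but an $\varepsilon$-fraction of the clauses can be satisfied, then all but an $O(\sqrt\varepsilon)$-fraction can be satisfied efficiently [5]. With $\varepsilon\approx 1/m$, this suggests about $\sqrt m$ changes per step.

For *implicative* instances, whose clauses all have the form $(x)$, $(\neg x)$, or $(x\to y)$, the outlook seems better still. Under our promise, a minimum cut yields at most one change per step on average (Observation 3.3).

**Our Contributions.** We show that, under the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [17], the answer is nevertheless $\Theta(m)$. The table summarizes our results. In all hardness results, $m$ is a fixed constant.

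| Task | Result | Reference |
|---|---|---|
| Find a solution with at most $m$ changes per step | polynomial time | Lemma 3.1 |
| Decide $\operatorname{opt}\le d$, for fixed $d\ge1$ | polynomial if $m\le d$, NP-hard if $m>d$ | Proposition 3.2 |
| Distinguish $\operatorname{opt}\le1$ from $\operatorname{opt}>cm$ | NP-hard under SSEH, for all $m\ge1/c$ | Theorem 5.1 |
| Distinguish $\operatorname{opt}\le1$ from $\operatorname{opt}>d$, for fixed $d\ge 1$ | NP-hard for some $m=m(d)$ | Theorem 6.1 |

Theorem 5.1 is the main result. The difficulty is that no variable can be frozen against a solution with $cm$ changes per step. Such a solution can violate any small fraction of the consistency requirements of a reduction, and it can spread the resulting changes over time. We therefore nest $\Theta(\log m)$ levels of time windows. If the input graph has no small non-expanding set, a solution can get through a window only by passing a defect to a subwindow. The defect does not weaken on the way down, and it is too expensive in an innermost window.

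**Related Work.** The multistage model is due to Eisenstat et al. [7] and Gupta et al. [11]. Bampis et al. [4] give exact and approximation algorithms for multistage cut and covering problems in which the changes are summed over time. Fluschnik and Kunz [8] study exact algorithms for Multistage 2-Coloring with a budget per step. We know of no earlier approximation bounds for M2SAT in terms of $m$.

The closest hardness result is by Kasperski and Zieliński [13]. They show that min-max $s$-$t$ cut with $K$ cost scenarios has no $\log^{1-\varepsilon}K$-approximation unless NP has quasi-polynomial algorithms. Cuts with several budgets are also studied by Kratsch et al. [14]. In both settings a budget may be placed on an arbitrary set of edges. In ours, a change may be made at any time between two occurrences of a variable, so budgets are effectively shared over time intervals.

Our proofs borrow several ideas. Permuting a tuple of vertices and moving its entries along random edges comes from [17]. Replacing variables by expanders comes from Papadimitriou and Yannakakis [16]. Alternating a lossy step with an amplification step is inspired by Dinur [6]. Lemma 5.6 follows the principle, due to Friedgut and Bourgain [10], that slow thresholds have local causes. Theorem 6.1 uses a junta decoding as in Austrin et al. [3].

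## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Probabilities over finite sets are uniform unless stated otherwise.

**Satisfiability.** A *step* is the passage from one stage to the next. We assume that every stage is satisfiable, which can be checked in linear time [2]. An *idle* stage has no clauses. An implication $a\to b$ is *violated* if $a=1$ and $b=0$.

**Small-Set Expansion.** Let $G=(V,E)$ be a regular undirected multigraph. Let $u$ be a random vertex and $u'$ a random neighbor of $u$. For $T\subseteq V$, put
$$\mu(T)=|T|/|V|,\qquad e(T)=\Pr[u\in T\text{ and }u'\in T].$$
For $a\colon V\to\mathbb R$, let $Ka(u)=\mathbb E[a(u')\mid u]$. The operator $K$ preserves means and does not increase $\mathbb E[a^2]$.

> **Gap-SSE$(\eta,\delta)$**
> **Input:** A regular multigraph $G=(V,E)$ with $\delta|V|\in\mathbb N$.
> **Yes:** Some $S\subseteq V$ with $\mu(S)=\delta$ has $e(S)\ge(1-\eta)\delta$.
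> **No:** Every $S\subseteq V$ with $\mu(S)=\delta$ has $e(S)\le\eta\delta$.

SSEH [17] asserts that for every $\eta>0$ there is $\delta>0$ such that Gap-SSE$(\eta,\delta)$ is NP-hard.

**Expanders.** There is a constant $\Delta$ such that, for every $n$, one can construct in time $n^{O(1)}$ an $n$-vertex multigraph of maximum degree at most $\Delta$ in which every set $T$ of at most $n/2$ vertices is left by at least $|T|$ edges (see [6, 16]). We call these graphs *expanders*.

## 3 From $d$ to $d+1$ Clauses

This section collects the elementary bounds. The first sharpens the condition $d>2m$ from [9].

**Lemma 3.1.** *A solution with at most $m$ changes per step can be computed in polynomial time. Consequently, $\operatorname{opt}$ has a polynomial-time $m$-approximation.*

*Proof.* Let $f_1$ satisfy $\phi_1$. Given $f_{t-1}$, take a satisfying assignment of $\phi_t$ and select one true literal from each clause. Obtain $f_t$ from $f_{t-1}$ by making the selected literals true.

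For the approximation, first test whether $\bigwedge_t\phi_t$ is satisfiable. If so, we obtain a solution without changes. Otherwise $\operatorname{opt}\ge1$. ∎

A variant of the Vertex Cover reduction in [9] shows that the exact problem is hard with one more clause.

**Proposition 3.2.** *For fixed $d\ge1$ and $m$, M2SAT is polynomial-time solvable if $m\le d$, and NP-hard if $m>d$.*

*Proof.* The first claim follows from Lemma 3.1. For the second, let $(G,k)$ with $1\le k\le|V(G)|$ be an instance of Vertex Cover. Create one stage $(\neg x_u)$ per vertex $u$, then $k-1$ idle stages, and then one stage $(x_u\lor x_{u'})$ per edge $uu'$.

Add to every stage $d$ unit clauses that prescribe the values of new variables $b_1,\dots,b_d$. These values alternate in every step, except that $b_1$ is constant during the $k$ steps between the vertex stages and the edge stages. The variables $x_u$ can then change only in these $k$ steps, one per step. Hence a solution exists if and only if $G$ has a vertex cover of size at most $k$. ∎

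**Observation 3.3** (cf. [4]). *For implicative instances, the total number of changes can be minimized in polynomial time.*

*Proof.* Take a vertex $(x,t)$ for each variable $x$ and stage $t$. Join $(x,t)$ and $(x,t+1)$ by unit-capacity arcs in both directions. Represent each implication by an arc of infinite capacity, and each unit clause by such an arc from the source or to the sink. Finite cuts correspond to sequences of satisfying assignments, and the capacity of a cut counts the changes. ∎

## 4 From Test Trees to Stages

In this section, we define an intermediate problem and translate it into M2SAT. Both gap reductions use this translation.

A *test tree* is a rooted tree with the following data.

- Every node owns a set of Boolean variables, called *cells*.
- Every non-root node $v$ has a weight $\lambda_v>0$. The weights of the children of an inner node sum to 1.
- Every node has a *test*, which is a probability distribution on implications $a\to b$. Each of $a,b$ is a constant, a cell of the node, or a cell of one of its children. At most one of $a,b$ belongs to a child.
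- For every non-root node $v$, the test of its parent involves a cell of $v$ with probability at most $\lambda_v$.

The *error* of an assignment to the cells is the **maximum**, over all nodes, of the probability that the node's test is violated.

**Lemma 4.1.** *There is a constant $C$ with the following property. Let $m\ge C$, and let a test tree of height $h$ be given whose weights and probabilities are multiples of $1/Q$. In time polynomial in the size of the tree, $m$, and $(2Q)^{h+1}$, one can construct an implicative instance $\Phi$ with at most $m$ clauses per stage such that:*

1. *if some assignment has error at most $1/m$, then $\operatorname{opt}(\Phi)\le1$;*
2. *some assignment has error at most $C\cdot\operatorname{opt}(\Phi)/m$.*

**Construction 1.** Put $C=80\Delta+40$ and $r=\lfloor(m-1)/(2\Delta+1)\rfloor$, so that $10m/C\le r\le m$. Let $N_{\mathrm{root}}=(2Q)^{h+1}$, and let $N_{v'}=\lambda_{v'}N_v/2$ for each child $v'$ of a node $v$. Every $N_v$ is a multiple of $Q$. We may thus write the test of $v$ as a list of $N_v$ equally likely implications.

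*Ports and arcs.* For each implication $a\to b$ in the list of $v$, create two new *ports*, one for $a$ and one for $b$, and an arc from the first to the second. A port for a cell belongs to the owner of that cell. A port for a constant belongs to $v$. At least one of the two ports belongs to $v$; mark one such port as *early*. For every cell, put an expander on its ports and replace each edge by two opposite arcs.

*Stages.* Every port $p$ has a variable $x_p$, and every arc has $r$ variables of its own. The port $p$ becomes a stage with the following clauses:

- $(x_p\to z)$ for every variable $z$ of an arc leaving $p$;
- $(z\to x_p)$ for every variable $z$ of an arc entering $p$;
- a unit clause fixing $x_p$ accordingly, if $p$ stands for a constant.

This stage is satisfiable and has at most $r(2\Delta+1)+1\le m$ clauses.

*Order.* The *window* of $v$ consists, in this order, of the early ports of $v$, then $N_v$ idle stages, then the other ports of $v$, and finally the windows of its children. The instance $\Phi$ is the window of the root. ⋄

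*Proof of Lemma 4.1.* A node $v$ has at most $2N_v$ ports from its own list. It has at most $\lambda_vN_{\mathrm{parent}}=2N_v$ ports from the list of its parent. Including idle stages, it contributes at most $5N_v$ stages. The numbers $N_{v'}$ of its children sum to at most $N_v/2$, so its window has at most $10N_v$ stages. This gives the running time.

(1) Give each $x_p$ the value of its cell or constant in all stages. If an arc is not violated, give its variables the value of its tail in all stages.

No expander arc is violated, and at most $N_v/m$ arcs from the list of $v$ are. Each variable of a violated arc has to be 1 at the tail's stage and 0 at the head's stage. These stages lie on opposite sides of the idle stages of $v$. At most $rN_v/m\le N_v$ changes are needed for these arcs, and we make at most one upon entering each idle stage of $v$.

(2) Take a solution with $d=\operatorname{opt}(\Phi)$ changes per step. The value of a port $p$ is the value of $x_p$ in the stage of $p$. If an arc is violated, then all its $r$ variables change between its two stages. Hence at most $10N_vd/r$ violated arcs have both ends in the window of $v$.

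Give every cell a majority value of its ports. Call a port *deviant* if it disagrees with its cell. By expansion, a cell has at most as many deviant ports as violated expander arcs.

If the cells violate an implication in the list of $v$, then its arc is violated or one of its two ports is deviant. Each port comes from only one list entry. Moreover, all ports of the cells of $v$ and of its children lie in the window of $v$. So at most $10N_vd/r$ entries are violated, which is a fraction of at most $Cd/m$. ∎

## 5 From One Change to Linearly Many

We now prove the main result.

**Theorem 5.1.** *There is a constant $c>0$ such that for every integer $m\ge1/c$ there is $\eta>0$ with the following property. For every fixed $\delta>0$, an instance of Gap-SSE$(\eta,\delta)$ can be mapped in polynomial time to an implicative instance $\Phi$ with at most $m$ clauses per stage such that*

- *yes-instances give $\operatorname{opt}(\Phi)\le1$, and*
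- *no-instances give $\operatorname{opt}(\Phi)>cm$.*

*In particular, under SSEH it is NP-hard to distinguish these two cases.*

We make no attempt to optimize constants. Put
$$L=10^{10},\qquad \gamma=\frac1{1000\sqrt L},\qquad \rho=\frac{\gamma^2}{288L},\qquad c=\frac\rho C,\qquad \eta=\frac1{10^{14}L^2m^3}.$$
Only $\eta$ depends on $m$.

Let $G=(V,E)$ be the input graph, of degree $D$. We may assume $\delta|V|\ge2$, since otherwise $|V|$ is constant. A random set $S$ of $\delta|V|$ vertices then has $\mathbb E[e(S)]\ge\delta^2/2$. So there are no no-instances if $\delta>2\eta$, and we may assume $\delta\le2\eta$.

Choose $k$ with $2m^2\le2^k<4m^2$. Let $s_k=\lfloor1/(Lm\delta)\rfloor\ge1$, and let $s_j=2^{k-j}s_k$ for $0\le j\le k$. Then
$$Ls_0\delta\ge m,\qquad Ls_k\delta\le\frac1m,\qquad \frac1{2m}\le Ls_j\delta\le4m\quad\text{for all }j. \tag{1}$$

To *scramble* a tuple of vertices, permute it uniformly at random and replace each entry independently by a random neighbor. Scrambling preserves the uniform distribution.

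**Construction 2.** The root has no cells and a single child, which is on level 0.

A node on level $j$, with $s=s_j$, owns *tables* $U_0,\dots,U_L$. The table $U_i$ has a cell $U_i(y)$ for every $y\in V^{is}$; in particular, $U_0$ is a single cell. If $j<k$, the node has a child on level $j+1$ for every pair $(i,y)$ with $0\le i<L$ and $y\in V^{is}$. This child has weight $1/(L|V|^{is})$. The tests are as follows.

*Root.* Let $U_0,\dots,U_L$ be the tables of its child. With probability $1/2$ each, test $U_0\to0$, or test $1\to U_L(w)$ for a random $w$.

*Level $j<k$.* Choose $i\in\{0,\dots,L-1\}$ and then $y\in V^{is}$ at random. Let $U'_0,\dots,U'_L$ be the tables of the child $(i,y)$. Choose $w=(w_1,\dots,w_{L/2})\in(V^s)^{L/2}$ and $\ell\in[L/2]$ at random. Since $s_{j+1}=s/2$, the tuple $w$ indexes a cell of $U'_L$. Let $x$ be a scramble of $(y,w_\ell)$. With probability $1/3$ each, test
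$$\text{(a) } U_i(y)\to U_{i+1}(x),\qquad \text{(b) } U'_0\to U_i(y),\qquad \text{(c) } U_{i+1}(x)\to U'_L(w).$$

*Level $k$.* Test $U_L(w)\to U_0$ for a random $w$. ⋄

The idea is as follows. The root forces the tables on level 0 to rise from 0 to almost 1. A child looks at one of the $L$ increments of this rise, and test (c) magnifies it about $L/2$ times. If the rise is spread evenly, it therefore halves from level to level and fades out. A small non-expanding set makes an even rise possible. Without such a set, some increment has size $\Omega(1/\sqrt L)$, and magnifying it reproduces the full rise in a child.

### 5.1 With a Non-Expanding Set

**Lemma 5.2.** *If $G$ is a yes-instance, then some assignment has error at most $1/m$.*

*Proof.* Let $S$ be the promised set. Let $\operatorname{hit}(y)=1$ if some entry of $y$ lies in $S$, and $\operatorname{hit}(y)=0$ otherwise. Going down the tree, we give each node a bit $z$ and set
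$$U_i(y)=z\lor\operatorname{hit}(y).$$
The node on level 0 gets $z=0$, and the child $(i,y)$ of a node gets $z'=U_i(y)$.

By (1), the test of the root is violated with probability at most $(1-\delta)^{Ls_0}\le e^{-m}\le1/m$. A test on level $k$ is violated only if $\operatorname{hit}(w)=1$, which has probability at most $Ls_k\delta\le1/m$.

On a level $j<k$, each entry enters or leaves $S$ during the scramble with probability at most $2\eta\delta$. So $\operatorname{hit}(x)=\operatorname{hit}(y,w_\ell)$, except with probability at most $2Ls\eta\delta\le8m\eta\le1/m$. When equality holds,
$$U'_0=U_i(y)=z'\ \le\ z'\lor\operatorname{hit}(w_\ell)=U_{i+1}(x)\ \le\ z'\lor\operatorname{hit}(w)=U'_L(w).$$
Thus (a), (b), and (c) are satisfied. ∎

### 5.2 Without a Non-Expanding Set

A function on $V^n$ is *symmetric* if it is invariant under permuting its arguments. We need two facts about such functions. The first goes back to Hoeffding [12]. The second is an analogue of Talagrand's isoperimetric inequality on the cube [19].

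**Lemma 5.3.** *Let $H\colon V^n\to[0,1]$ be symmetric, and let $b(u)=\mathbb E[H(x)\mid x_1=u]$. Then $\operatorname{Var}b\le1/(4n)$.*

*Proof.* Let $P(x)=\sum_i(b(x_i)-\mathbb EH)$. Independence and symmetry give $\operatorname{Var}P=\operatorname{Cov}(H,P)=n\operatorname{Var}b$. By Cauchy–Schwarz, $n\operatorname{Var}b\le\operatorname{Var}H\le1/4$. ∎

**Lemma 5.4.** *Every symmetric $H\colon V^n\to[0,1]$ satisfies*
$$\operatorname{Var}H\le\sqrt n\cdot\mathbb E_{y\in V^{n-1}}\sqrt{\operatorname{Var}_{u\in V}H(y,u)}.$$

*Proof.* Let $M_i=\mathbb E[H\mid x_1,\dots,x_i]-\mathbb E[H\mid x_1,\dots,x_{i-1}]$. Then $\operatorname{Var}H=\sum_i\mathbb E[HM_i]$.

Fix all coordinates except $x_i$. As a function of $x_i$, the term $M_i$ has mean zero. Its variance is at most $1/(4(n-i+1))$, by Lemma 5.3 applied to $H(x_1,\dots,x_{i-1},\cdot)$. Cauchy–Schwarz in $x_i$ gives
$$\mathbb E[HM_i]\le\frac{\mathbb E\sqrt{\operatorname{Var}_{x_i}H}}{2\sqrt{n-i+1}}.$$
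By symmetry, the numerator does not depend on $i$. Finally, $\sum_{t=1}^n1/(2\sqrt t)\le\sqrt n$. ∎

For the rest of this subsection, $G$ is a no-instance and $s\in\{s_0,\dots,s_k\}$. The expansion of $G$ enters only through the next lemma.

**Lemma 5.5.** *If $a\colon V\to[-1,1]$ has $\mathbb E[a^2]\le1/s$, then*
$$\Pr_u\big[\,|Ka(u)|>1/12\,\big]\le\frac1{6400Ls}.$$

*Proof.* Let $A=\{|Ka|>1/12\}$, $B=\{|a|>1/24\}$, and $T=A\cup B$. Markov's inequality and (1) give
$$\mu(T)\le(144+576)/s\le1440Lm\delta.$$
Split $T$ into at most $4320Lm$ parts of size at most $\lfloor\delta|V|/2\rfloor$. This is possible because $\lfloor\delta|V|/2\rfloor\ge\delta|V|/3$. Any two parts lie in a common set of measure $\delta$, so $e(T)\le(4320Lm)^2\eta\delta$.

Every $u\in A$ has at least a $1/24$ fraction of its neighbors in $B$, since otherwise $|Ka(u)|\le1/12$. Using $\delta\le4m/(Ls)$, we obtain
$$\mu(A)\le24\,e(T)\le\frac{2\cdot10^9Lm^3\eta}{s}\le\frac1{6400Ls}.\qquad∎$$

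We next show that a balanced table often remains undecided when all but $s$ entries of the tuple are known. It is essential that the bound $\gamma$ is of order $1/\sqrt L$ and not $1/L$.

**Lemma 5.6.** *Let $0\le n\le Ls$, and let $F\colon V^{n+s}\to\{0,1\}$ have mean in $[1/3,2/3]$. For $y\in V^n$, let $g(y)=\mathbb E[F(x)]$, where $x$ is a scramble of $(y,w)$ for a random $w\in V^s$. Then*
$$\mathbb E_y\big[\min\{g(y),1-g(y)\}\big]\ge\gamma.$$

*Proof.* Call the left-hand side $\kappa$. The function $g$ is symmetric and has the same mean as $F$. If $n=0$, then $\kappa\ge1/3$. We may therefore assume $n\ge1$ and $\kappa\le1/200$. Put
$$H=\min\{\max\{g,1/4\},3/4\}.$$
We bound $\operatorname{Var}H$ from both sides.

*Lower bound.* Let $I$ be the indicator of $g>1/2$, and let $H_0=1/4+I/2$. Since $\mathbb E|g-I|=\kappa$, we have $\mathbb EI\in[0.32,0.68]$. So $H_0$ has standard deviation at least $0.23$. Also $|H-H_0|\le|g-I|\le1/2$, which gives $\mathbb E[(H-H_0)^2]\le\kappa/2\le0.05^2$. Hence
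$$\operatorname{Var}H\ge0.18^2>1/40. \tag{2}$$

*Upper bound.* Fix $y\in V^{n-1}$, and let $\bar g(y)=\mathbb E_u[g(y,u)]$. Let $F^{\mathrm{sym}}$ be the average of $F$ over all permutations of its arguments. Define
$$b(u)=\mathbb E\big[F^{\mathrm{sym}}(y',u,w)\big],$$
where $y'$ arises from $y$ by moving each entry to a random neighbor, and $w\in V^s$ is uniform. Then $g(y,u)=Kb(u)$, and so $\mathbb Eb=\bar g(y)$.

The function $(u,w)\mapsto\mathbb E_{y'}[F^{\mathrm{sym}}(y',u,w)]$ is symmetric in its $s+1$ arguments. Lemma 5.3 thus gives $\operatorname{Var}b\le1/(4s)$. Together with Lemma 5.5 for $a=b-\bar g(y)$, this yields
$$\operatorname{Var}_u g(y,u)\le\frac1{4s},\qquad \Pr_u\big[\,|g(y,u)-\bar g(y)|>1/12\,\big]\le\frac1{6400Ls}. \tag{3}$$

Call $y$ *central* if $1/6<\bar g(y)<5/6$, and let $\alpha$ be the fraction of central $y$. For central $y$, we have $\operatorname{Var}_uH(y,u)\le1/(4s)$, because truncation does not increase variance. For any other $y$, the function $H(y,\cdot)$ is constant outside the exceptional set in (3), so its variance is at most $1/(6400Ls)$. By Lemma 5.4,
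$$\operatorname{Var}H\le\sqrt{Ls}\left(\frac\alpha{2\sqrt s}+\frac1{80\sqrt{Ls}}\right)=\frac{\alpha\sqrt L}2+\frac1{80}.$$

Comparing with (2) gives $\alpha\ge1/(40\sqrt L)$. For central $y$, (3) shows that $g(y,u)\in[1/12,11/12]$ for at least half of all $u$. Therefore $\kappa\ge\alpha/24\ge\gamma$. ∎

**Lemma 5.7.** *If $G$ is a no-instance, then every assignment has error greater than $\rho$.*

*Proof.* Suppose that some assignment has error at most $\rho$. Call a non-root node *steep* if $U_0=0$ and $\mathbb E[U_L]\ge2/3$. The test of the root makes the node on level 0 steep. No node on level $k$ is steep, since its test would be violated with probability at least $2/3$. We reach a contradiction by showing that every steep node on a level $j<k$ has a steep child. Let $s=s_j$.

*Choosing $i$.* Choose $i$ with $\mathbb E[U_i]<1/3\le\mathbb E[U_{i+1}]$. Define $g$ on $V^{is}$ as in Lemma 5.6, with $F=U_{i+1}$. We claim that
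$$\mathbb E\,|g-U_i|\ge\gamma. \tag{4}$$
If $\mathbb E[U_{i+1}]>2/3$, this follows by comparing means. Otherwise it follows from Lemma 5.6, since $U_i$ takes values in $\{0,1\}$.

*Choosing $y$.* Conditioned on this $i$, the violation probabilities of (a), (b), and (c) sum to at most $3L\rho=\gamma^2/96$. For (a), that probability is $\mathbb E[U_i(1-g)]$. Since $|g-U_i|=U_i(1-g)+(1-U_i)g$, inequality (4) gives $\mathbb E[(1-U_i)g]\ge3\gamma/4$. Hence the set
$$Y=\{y : U_i(y)=0\text{ and }g(y)\ge\gamma/2\}$$
has measure at least $\gamma/4$. So there is $y\in Y$ such that, conditioned on $(i,y)$, the violation probabilities of (b) and (c) sum to at most $\gamma/24$.

*The child $(i,y)$ is steep.* Given $(i,y)$, test (b) is a single implication, so it holds. Thus $U'_0=0$.

For $w_\ell\in V^s$, let $p(w_\ell)$ be the mean of $U_{i+1}$ over the scrambles of $(y,w_\ell)$. Let $P(w)$ be the average of $p(w_1),\dots,p(w_{L/2})$. These terms are independent, lie in $[0,1]$, and have mean $g(y)\ge\gamma/2$. So $\operatorname{Var}P\le2g(y)/L$, and Chebyshev's inequality gives
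$$\Pr[P<\gamma/4]\le\frac8{g(y)L}\le\frac{16}{\gamma L}<\frac16.$$
The conditional violation probability of (c) is $\mathbb E[P\cdot(1-U'_L)]\le\gamma/24$. Therefore
$$\Pr[U'_L=0\text{ and }P\ge\gamma/4]\le1/6.$$
Adding the two bounds gives $\mathbb E[U'_L]\ge2/3$. ∎

*Proof of Theorem 5.1.* Construction 2 yields a test tree of height $k+1$. All its weights and probabilities are multiples of $1/Q$ for
$$Q=6L^2\,(Ls_0)!\,(D|V|)^{2Ls_0}.$$
For fixed $m$ and $\delta$, the numbers $k$ and $s_0$ are constants. So the tree, and the instance $\Phi$ given by Lemma 4.1, can be built in polynomial time.

For a yes-instance, Lemma 5.2 and Lemma 4.1(1) give $\operatorname{opt}(\Phi)\le1$. For a no-instance, Lemma 5.7 and Lemma 4.1(2) give $C\cdot\operatorname{opt}(\Phi)/m>\rho$, that is, $\operatorname{opt}(\Phi)>cm$. ∎

Combining the theorem with Lemma 3.1 gives the threshold in the title.

**Corollary 5.8.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For every fixed $m\ge1/c$, the best polynomial-time approximation ratio for $\operatorname{opt}$ on instances with at most $m$ clauses per stage lies between $cm$ and $m$.*

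**Remark 5.9.** The hard instances are both Horn and dual Horn. On the yes-instances, Observation 3.3 finds a solution with at most $\tau-1$ changes in total. The hardness thus lies entirely in distributing the changes over time.

## 6 Arbitrary Constant Gaps without the Hypothesis

Test trees of height one already give a weaker gap unconditionally.

**Theorem 6.1.** *For every integer $d\ge1$ there is $m$ such that it is NP-hard to distinguish $\operatorname{opt}\le1$ from $\operatorname{opt}>d$ on implicative instances with at most $m$ clauses per stage.*

We reduce from Label Cover. An instance is a bipartite graph with a map $\pi_e\colon[R]\to[R]$ for each edge $e=(u,u')$, where $u$ is the left end. A labeling of the vertices by $[R]$ satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $u'$. For every $\sigma>0$ there is $R$ such that it is NP-hard to distinguish whether all edges can be satisfied or at most a $\sigma$-fraction [1, 18].

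Take $\sigma=1/(3Cd)$ and the corresponding $R$. Put $Z=(4R+4)2^{R^2+R}$ and $m=2CdZ$.

**Construction 3.** The root has a cell $F_u(x)$ for every vertex $u$ and every $x\subseteq[R]$. It has one child for every edge $e$ and every tuple $y=(y_1,\dots,y_R)$ of subsets of $[R]$. All children have equal weight, and each has its own cells $p_a,q_a$ for $a\in[R]$.

The test of the root picks $e=(u,u')$, $y$, and $x\subseteq[R]$ at random. Using the cells of the child $(e,y)$, it then picks at random one of the $4R+4$ implications that make up
$$p_a\leftrightarrow F_u(y_a\cup\{a\}),\qquad q_a\leftrightarrow F_u(y_a\setminus\{a\})\qquad(a\in[R]),$$
$$F_u(\pi_e^{-1}(x))\leftrightarrow F_{u'}(x),\qquad F_u(\emptyset)\to0,\qquad1\to F_u([R]).$$

The test of a child gives probability $1/m$ to each implication $p_a\to q_a$ and $q_a\to p_a$. The remaining probability goes to the trivial implication $0\to1$. ⋄

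*Proof of Theorem 6.1.* Apply Lemma 4.1 to Construction 3 to obtain $\Phi$.

Suppose that a labeling satisfies all edges. Let $F_u(x)=1$ exactly when $x$ contains the label of $u$, and copy these values to the children. The test of the root is never violated, and each child violates exactly one implication. Hence $\operatorname{opt}(\Phi)\le1$.

Conversely, suppose $\operatorname{opt}(\Phi)\le d$. Then some assignment has error at most $Cd/m=1/(2Z)$. Given the edge, the test of the root has $Z$ equally likely outcomes. So at least half of the edges have no violated outcome. Let $e=(u,u')$ be such an edge.

The function $F_u$ depends on at most $Cd$ elements of $[R]$. To see this, choose for each relevant element $a$ a set $y_a$ witnessing the dependence. The child $(e,y)$ then violates one implication per relevant element, and its error is at most $Cd/m$.

Moreover, $F_{u'}(x)=F_u(\pi_e^{-1}(x))$ is not constant, and each of its relevant elements is the image of a relevant element of $F_u$. Label every vertex independently by a random relevant element of its function, or arbitrarily if there is none. Then $e$ is satisfied with probability at least $1/(Cd)$. Some labeling therefore satisfies at least a $1/(2Cd)>\sigma$ fraction of the edges. ∎

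## 7 Conclusion

Repairing each stage with one change per clause ignores all later stages. Under SSEH and $\mathrm P\ne\mathrm{NP}$, this rule is nevertheless optimal up to a constant factor for fixed $m$, even when one change per step would suffice.

Three questions remain open. Can the linear gap be based on $\mathrm P\ne\mathrm{NP}$ alone? What is the best constant, given that ours is tiny? And does the linear gap persist for Multistage 2-Coloring [8]? Test (c) relies on one-way implications, which that problem does not offer.
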